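# Complementarity power iterations converge on every closed convex cone for symmetric definite matrices outside a set of codimension two

Claude

*Autonomous unpublished manuscript*

**Summary**

For symmetric definite matrices, Abdi and Shakeri proved that the accumulation points of the complementarity power iteration method (CPIM) and of its inverse version (ICPIM) solve the eigenvalue complementarity problem. We study the whole sequence of iterates over an arbitrary nonzero closed convex cone in $\mathbb R^n$, with no Slater or definability assumption. Let $d=n(n+1)/2$. For all symmetric definite matrices outside a set of Hausdorff dimension at most $d-2$, the iterates have finite length and converge to a solution from every starting point. More generally, for $0<p\le1$, the matrices whose iteration complexity exponent is at least $p$ form a set of dimension at most $d-2p$. For $n\ge3$, suitable cones attain this bound when $p\le1/2$ and when $p=1$. For almost every symmetric definite matrix, convergence is linear. It holds for all symmetric definite matrices and all cones if and only if $n\le3$.

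**KEYWORDS**

eigenvalue complementarity problem, global convergence, Hausdorff dimension, inverse power iteration method, power iteration method

## 1 | INTRODUCTION

Eigenvalue problems with a conic constraint arise in the stability analysis of frictional contact [1] and in constrained principal component analysis [2]. Let $K\subseteq\mathbb R^n$ be a closed convex cone with dual cone $K^*=\{w:\langle w,x\rangle\ge0\ \forall x\in K\}$. Given a symmetric matrix $A$, the eigenvalue complementarity problem (EiCP) asks for a scalar $\lambda$ and a unit vector $x$ with

$$x\in K,\qquad \lambda x-Ax\in K^*,\qquad \langle x,\lambda x-Ax\rangle=0. \tag{1}$$

The CPIM for this problem is due to Pinto da Costa and Seeger [3]. Abdi and Shakeri [4] introduced the ICPIM. Their Theorems 1 and 2 show that both methods increase the Rayleigh quotient and that every accumulation point solves (1), under a Slater condition in the case of the ICPIM. They do not show that the iterates converge.

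More is known for structured cones. If $K$ is semialgebraic, or definable in an o-minimal structure, the Kurdyka–Łojasiewicz (KL) inequality holds [5]. The theorem of Attouch, Bolte, and Svaiter [6] then gives convergence of the whole sequence. For polyhedral cones, Chen, Pan, and Qi [7, Proposition 3.4] obtained the KL exponent $1/2$, which gives a linear rate. Nishijima [8] proved that a definable cone admits a uniform bound on the number of eigenvalues of symmetric matrices. General cones behave differently, and a symmetric matrix may have infinitely many eigenvalues [9]. For such cones, we know of no guarantee for the two methods beyond subsequential convergence and the standard $O(\varepsilon^{-2})$ iteration bound.

In the present paper, $K$ is an arbitrary nonzero closed convex cone, $A$ is symmetric and definite, and $d=n(n+1)/2$. Let $N_A(\varepsilon)$ be the largest number of steps longer than $\varepsilon$ in any run, and let $p(A)$ be its growth exponent in $1/\varepsilon$. Our main result, Theorem 2, is the Hausdorff dimension bound

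$$\dim\{A:p(A)\ge p\}\le d-2p,\qquad 0<p\le1.$$

In particular, outside a set of codimension at least two, every run has finite length and converges. Thus, almost every line of matrices contains no exceptional matrix at all. Codimension two is also that of the symmetric matrices with a multiple eigenvalue [10].

Three further results complete the picture.

- For almost every $A$, every run converges linearly (Theorem 3).
- For $n\le3$, every run converges for every $A$ (Theorem 1). For each $n\ge4$, there are examples in which both methods accumulate on a whole circle (Theorem 4), so an exceptional set is unavoidable.
- For each $n\ge3$, the bound $d-2p$ is attained for $0<p\le1/2$ and for $p=1$ (Theorem 5).

Several ideas in the proofs come from elsewhere. We parametrize complementary pairs as Moreau [11] and Minty [12] did. Drusvyatskiy and Lewis [13] used this parametrization to obtain generic properties without definability. Counting near-critical points scale by scale goes back to Yomdin [14], and bounding an exceptional set by counting pairs goes back to Kaufman [15]. The decisive estimate here is Lemma 6, which counts pairs of approximate solutions uniformly over all cones.

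Section 2 collects notation and tools. Section 3 recalls the algorithms and estimates one step. Section 4 proves the convergence theorems, and Section 5 gives the examples.

## 2 | PRELIMINARIES

Throughout, $n\ge2$ and $K\neq\{0\}$. The space $\mathcal S$ of symmetric $n\times n$ matrices carries the spectral norm and Lebesgue measure. For subsets, $\dim$ means Hausdorff dimension. Let $\mathcal D\subset\mathcal S$ consist of the positive definite and the negative definite matrices. It is the union of the sets

$$\mathcal D_\kappa=\{A\in\mathcal D:\|A\|\le\kappa,\ \|A^{-1}\|\le\kappa\},\qquad\kappa=1,2,\dots.$$

Adding a multiple of the identity puts any symmetric matrix in $\mathcal D$ without changing the vectors that solve (1).

Write $F(x)=x^TAx$ and $\Pi_x=I-xx^T$, and set

$$C=\{x\in K:\|x\|=1\},\qquad G=\{(x,w)\in C\times K^*:\langle x,w\rangle=0\}.$$

The *residual* of $(x,w)\in G$ is

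$$r_A(x,w)=\Pi_x(Ax+w)=Ax+w-F(x)x.$$

A vector $x\in C$ is a solution if and only if $r_A(x,w)=0$ for some $w$ with $(x,w)\in G$. The projection onto $K$ is denoted by $P_K$.

**Lemma 1** (See Moreau [11]). *Every $z\in\mathbb R^n$ is uniquely of the form $z=v-w$ with $v\in K$, $w\in K^*$, and $\langle v,w\rangle=0$. Here $v=P_Kz$, and both $v$ and $w$ are $1$-Lipschitz, positively homogeneous functions of $z$.*

We need three facts from measure theory. The first follows from Rademacher's theorem and the area formula [16, 3.1.6 and 3.2.3], and the second from Eilenberg's inequality [16, 2.10.25]. The third is [17, Example 4.6].

**Lemma 2.**

1. *Let $\Psi$ be a locally Lipschitz map from an open subset of $\mathbb R^d$ to $\mathbb R^d$. For almost every $y$, it is differentiable with invertible derivative at every point of $\Psi^{-1}(y)$.*
2. *Let $\pi$ be a linear map between Euclidean spaces, and let $Y\ne\emptyset$. If $X\cap\pi^{-1}(y)$ is nonempty and has dimension at least $\sigma$ for each $y\in Y$, then $\dim X\ge\dim Y+\sigma$.*
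3. *Consider a nested construction of compact intervals with lengths tending to zero. Suppose each interval of level $j-1$ contains at least $m_j\ge2$ intervals of level $j$, separated by gaps at least $\ell_j$, where $\ell_j$ decreases. Then the limit set is nonempty and has dimension at least*
$$\liminf_{j\to\infty}\frac{\log(m_1\cdots m_{j-1})}{-\log(m_j\ell_j)}.$$

**Lemma 3.** *Let $A\in\mathcal S$. The map $x\mapsto\Pi_xAx$ is $4\|A\|$-Lipschitz on the unit sphere. Moreover, for $(x,w)\in G$ and $y\in C$,*

$$F(y)-F(x)\le2\|r_A(x,w)\|\,\|y-x\|+2\|A\|\,\|y-x\|^2. \tag{2}$$

*Proof.* On the sphere, $|F|\le\|A\|$ and $F$ is $2\|A\|$-Lipschitz. This gives the first claim. Put $M=A-F(x)I$, so that $x^TMx=0$ and $Mx=r_A(x,w)-w$. Then

$$F(y)-F(x)=y^TMy=2\langle r_A(x,w),y-x\rangle-2\langle w,y\rangle+(y-x)^TM(y-x).$$

Now use $\langle w,y\rangle\ge0$ and $\|M\|\le2\|A\|$. □

## 3 | POWER AND INVERSE POWER ITERATION METHODS

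### 3.1 | CPIM and ICPIM algorithms

Both methods start from $x_0\in C$ and set $x_{i+1}=v_i/\|v_i\|$.

**Algorithm 1** (CPIM, for positive definite $A$). Take $v_i=P_K(Ax_i)$.

**Algorithm 2** (ICPIM, for negative definite $A$). Take for $v_i$ the solution of

$$v\in K,\qquad -x_i-Av\in K^*,\qquad\langle v,-x_i-Av\rangle=0.$$

This solution exists and is unique, because the conditions characterize the minimizer over $K$ of the strongly convex function $-\frac12v^TAv-\langle x_i,v\rangle$.

For $A\in\mathcal D$, a *run* is a sequence generated by whichever algorithm applies. Put $\delta_i=\|x_{i+1}-x_i\|$ and define

$$N_A(\varepsilon)=\sup_{x_0\in C}\#\{i:\delta_i>\varepsilon\},\qquad p(A)=\limsup_{\varepsilon\downarrow0}\frac{\log(1+N_A(\varepsilon))}{\log(1/\varepsilon)},$$

$$E_p=\{A\in\mathcal D:p(A)\ge p\}.$$

### 3.2 | Estimates for one step

Inequalities (3) and (4) below are of the type used in [6].

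**Lemma 4.** *Let $A\in\mathcal D_\kappa$. Every run is well defined, and there are vectors $w_{i+1}$ with $(x_{i+1},w_{i+1})\in G$ such that*

$$F(x_{i+1})-F(x_i)\ge\delta_i^2/\kappa, \tag{3}$$

$$\|r_A(x_{i+1},w_{i+1})\|\le\kappa\delta_i. \tag{4}$$

*In addition,*

$$\delta_i\le2\kappa\|r_A(x_i,w)\|\quad\text{whenever }(x_i,w)\in G. \tag{5}$$

*In particular, $\delta_{i+1}\le2\kappa^2\delta_i$, and a run that reaches a solution stays there.*

*Proof.* Write $\Delta=x_{i+1}-x_i$ and $r=r_A(x_i,w)$. We use the inequality $\|\,a/\|a\|-x_i\|\le2\|a-x_i\|$, valid for $a\neq0$.

*CPIM.* Let $w_{i+1}=v_i-Ax_i$, which lies in $K^*$ and is orthogonal to $v_i$. Since $\langle v_i,x_i\rangle\ge F(x_i)>0$, we have $\nu_i=\|v_i\|>0$ and

$$w_{i+1}=\nu_ix_{i+1}-Ax_i. \tag{6}$$

The residual in (4) equals $\Pi_{x_{i+1}}A\Delta$, which proves (4). Inequality (3) follows from

$$F(x_{i+1})-F(x_i)=\Delta^TA\Delta+\nu_i\delta_i^2+2\langle w_{i+1},x_i\rangle.$$

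By Lemma 1, $F(x_i)x_i=P_K(Ax_i-r)$. Hence $\|v_i-F(x_i)x_i\|\le\|r\|$, and (5) follows because $F(x_i)\ge1/\kappa$.

*ICPIM.* Since $-x_i\notin K^*$, we have $v_i\ne0$. Let $\mu_i=1/\|v_i\|$ and

$$w_{i+1}=-Ax_{i+1}-\mu_ix_i. \tag{7}$$

Then $(x_{i+1},w_{i+1})\in G$, and $\langle w_{i+1},x_i\rangle\ge0$ gives $\mu_i\le\kappa$. The residual in (4) equals $\mu_i\Pi_{x_{i+1}}\Delta$, which proves (4). Inequality (3) follows from

$$F(x_{i+1})-F(x_i)=-\Delta^TA\Delta+\mu_i\delta_i^2+2\langle w_{i+1},x_i\rangle.$$

Finally, put $a=|F(x_i)|v_i$ and $w'=|F(x_i)|(-x_i-Av_i)$. Complementarity gives $\langle w'-w,a-x_i\rangle\le0$, while $w'-w=-A(a-x_i)-r$. Hence $\|a-x_i\|\le\kappa\|r\|$, which proves (5). □

By (4), one of the first $N_A(\varepsilon)+1$ steps of any run produces a residual of norm at most $\kappa\varepsilon$. Thus $N_A$ bounds the usual iteration complexity. Since $F$ varies by at most $\kappa$ on $C$, inequality (3) gives the standard bound $N_A(\varepsilon)\le\kappa^2\varepsilon^{-2}$.

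## 4 | GLOBAL CONVERGENCE

### 4.1 | Results for every definite matrix

**Theorem 1.** *Let $A\in\mathcal D$. Along every run, $F(x_i)$ is nondecreasing, and the accumulation points form a connected set of solutions. If $n\le3$, the run converges.*

*Proof.* By (3), $F(x_i)$ increases to a limit $\lambda$ and $\delta_i\to0$. The accumulation set $\Omega$ is therefore connected. By (4) and the closedness of $G$, it consists of solutions with eigenvalue $\lambda$.

Let $n\le3$. Compressing $A$ to the span of $K$ does not change the run, so we may assume that $K$ has nonempty interior.

Suppose first that $Ay=\lambda y$ for some $y\in\Omega$. We use $\langle w_{i+1},y\rangle\ge0$. For the CPIM, (6) gives

$$\nu_i\langle x_{i+1},y\rangle\ge\lambda\langle x_i,y\rangle,\qquad \nu_i=\langle x_{i+1},Ax_i\rangle\le\sqrt{F(x_i)F(x_{i+1})}\le\lambda.$$

For the ICPIM, (7) gives

$$|\lambda|\langle x_{i+1},y\rangle\ge\mu_i\langle x_i,y\rangle,\qquad \mu_i\ge\mu_i\langle x_i,x_{i+1}\rangle=-F(x_{i+1})\ge|\lambda|.$$

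In both cases, $\langle x_i,y\rangle$ is nondecreasing once it is positive. Its upper limit is $1$, so $x_i\to y$.

Otherwise, (4) shows that $w_i\neq0$ for all large $i$, so $x_i\in C\cap\partial K$. This set is finite in dimension at most two. In dimension three it is a Jordan curve, since $K$ is then a half-space, a wedge, or a cone over a planar convex body. If $\Omega$ were not a single point, it would contain an open arc of this curve. Some $x_i$ would lie in that arc and be a solution. The run would then be eventually constant, a contradiction. □

*Remark 1.* The merit function used for the ICPIM in [4] is $f(x)=\max\{F(y):y\in K,\ \langle x,y\rangle=1\}-F(x)$ for $x\in C$. By (7) and concavity, the maximum for $x=x_i$ is attained at $x_{i+1}/\langle x_i,x_{i+1}\rangle$. Hence $0\le f(x_i)\le F(x_{i+1})-F(x_i)\to0$, with no Slater condition.

### 4.2 | Convergence outside a set of codimension two

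In this subsection, $c$ denotes positive constants that depend only on $n$ and $\kappa$. We first show that a run cannot take many steps of length about $\varepsilon$ inside a ball of radius about $\varepsilon$.

**Lemma 5.** *Let $A\in\mathcal D_\kappa$. In any run, at most $1+16\kappa^2t(1+2t)$ indices $i$ satisfy $\varepsilon/2<\delta_i\le\varepsilon$ and have $x_{i+1}$ in a given ball of radius $t\varepsilon$.*

*Proof.* Let $i_1<\dots<i_k$ be such indices. By (3), and then by (2) and (4),

$$\frac{(k-1)\varepsilon^2}{4\kappa}\le F(x_{i_k+1})-F(x_{i_1+1})\le4\kappa t\varepsilon^2+8\kappa t^2\varepsilon^2.\qquad□$$

Using Lemma 1, identify $(x,w)\in G$ with $z=x-w$. For $0<\varepsilon\le1/2$, fix a maximal $\varepsilon$-separated subset $Z_\varepsilon$ of

$$Z=\{x-w:(x,w)\in G,\ \|w\|\le2\kappa\}.$$

This set does not depend on $A$. For $A\in\mathcal S$, let

$$V_\varepsilon(A)=\#\{z\in Z_\varepsilon:\|r_A(z)\|\le7\kappa\varepsilon\}.$$

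**Lemma 6.** *Let $\mathcal B=\{A\in\mathcal S:\|A\|\le2\kappa\}$. Then*

$$\int_{\mathcal B}V_\varepsilon(A)^2\,dA\le c\log(1/\varepsilon).$$

*Proof. Step 1: packing.* We claim that, for $z\in Z$ and $\rho\ge\varepsilon$,

$$\#\{z'\in Z_\varepsilon:\|z'-z\|\le\rho\}\le c(\rho/\varepsilon)^{n-1}. \tag{8}$$

Consider the points $(1+k\varepsilon)z'$, with $z'$ as in (8) and $k$ an integer in $[0,\rho/\varepsilon]$. Those with the same $k$ are $\varepsilon$-separated. So are those with different $k$, because $\|P_K(\cdot)\|$ is $1$-Lipschitz and equals $1+k\varepsilon$ at such a point. All of them lie within $(1+3\kappa)\rho$ of $z$, so there are at most $c(\rho/\varepsilon)^n$. Dividing by the number of values of $k$ proves (8). In particular, $\#Z_\varepsilon\le c\varepsilon^{1-n}$.

*Step 2: one pair.* Let $z=x-w$ and $z'=x'-w'$ belong to $Z_\varepsilon$, with $\|x-x'\|\le1$. Let $\mathcal B(z,z')$ be the set of $A\in\mathcal B$ for which both residuals have norm at most $7\kappa\varepsilon$. We claim that

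$$\operatorname{vol}\mathcal B(z,z')\le c\,\varepsilon^{n-1}\Big(\frac{\varepsilon}{\varepsilon+\|z-z'\|}\Big)^{n-1}. \tag{9}$$

Orthogonal conjugation preserves both $\mathcal B$ and volume. We may therefore take $x=e_1$ and $x'=\cos\theta\,e_1+\sin\theta\,e_2$, with $0\le\theta\le\pi/3$. Write $A=(a_{kl})$.

The condition at $z$ confines each of $a_{21},\dots,a_{n1}$ to an interval of length $14\kappa\varepsilon$. The components of $\Pi_{x'}Ax'$ along $-\sin\theta\,e_1+\cos\theta\,e_2$ and along $e_k$, $k\ge3$, are respectively

$$\sin\theta\cos\theta\,(a_{22}-a_{11})+\cos2\theta\,a_{21}\qquad\text{and}\qquad\cos\theta\,a_{k1}+\sin\theta\,a_{k2}.$$

If $\theta>0$ and the first column is fixed, the condition at $z'$ thus confines each of $a_{22},\dots,a_{n2}$ to an interval of length $c\varepsilon/\theta$. All entries are bounded by $2\kappa$, so Fubini's theorem gives

$$\operatorname{vol}\mathcal B(z,z')\le c\,\varepsilon^{n-1}\Big(\frac{\varepsilon}{\varepsilon+\theta}\Big)^{n-1}.$$

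If $\mathcal B(z,z')$ is nonempty, Lemma 3 gives $\|w-w'\|\le14\kappa\varepsilon+8\kappa\theta$. Hence $\|z-z'\|\le c(\varepsilon+\theta)$, and (9) follows.

*Step 3: summation.* Partition the unit sphere into a number of sets of diameter at most $1$, this number depending only on $n$. By the Cauchy–Schwarz inequality, $V_\varepsilon(A)^2$ is at most $c$ times the number of ordered pairs as in Step 2 for which $A\in\mathcal B(z,z')$.

Fix $z$ and sum (9) over $z'$. By (8), the ball $\|z'-z\|\le\varepsilon$ contributes at most $c\varepsilon^{n-1}$, and so does each shell $2^k\varepsilon<\|z'-z\|\le2^{k+1}\varepsilon$. At most $c\log(1/\varepsilon)$ shells meet $Z$. Summing over $z\in Z_\varepsilon$ completes the proof. □

We can now prove the main result.

**Theorem 2.** *For every nonzero closed convex cone $K\subseteq\mathbb R^n$ and every $0<p\le1$,*

$$\dim E_p\le d-2p.$$

*In particular, $\dim E_1\le d-2$. For each $A\in\mathcal D\setminus E_1$,*

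$$\sup_{x_0\in C}\ \sum_{i=0}^\infty\|x_{i+1}-x_i\|<\infty,$$

*and every run converges to a solution of the EiCP.*

*Proof.* Let $M_A(\varepsilon)=\sup_{x_0}\#\{i:\varepsilon/2<\delta_i\le\varepsilon\}$. For $A\in\mathcal D_\kappa$,

$$N_A(2^{-k-1})\le4\kappa^2+\sum_{j=1}^kM_A(2^{-j}). \tag{10}$$

Let $\varepsilon\le1/2$, and consider an index with $\varepsilon/2<\delta_i\le\varepsilon$. By (4), $\|w_{i+1}\|\le2\kappa$. So $x_{i+1}-w_{i+1}$ is within $\varepsilon$ of some $z=x-w\in Z_\varepsilon$. By Lemma 1, $\|x-x_{i+1}\|\le\varepsilon$ and $\|w-w_{i+1}\|\le\varepsilon$. If $\|A'-A\|\le\varepsilon$, then (4) and Lemma 3 give

$$\|r_{A'}(z)\|\le\kappa\varepsilon+4\kappa\varepsilon+\varepsilon+\varepsilon\le7\kappa\varepsilon.$$

By Lemma 5, each $z$ arises from at most $1+48\kappa^2$ indices of a run. Consequently,

$$M_A(\varepsilon)\le(1+48\kappa^2)V_\varepsilon(A')\qquad\text{whenever }\|A'-A\|\le\varepsilon. \tag{11}$$

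Fix $0<q<p$ and put $X_j=\{A\in\mathcal D_\kappa:M_A(2^{-j})\ge2^{jq}\}$. By (10), every matrix of $E_p\cap\mathcal D_\kappa$ lies in infinitely many $X_j$.

Choose a maximal $2^{1-j}$-separated subset of $X_j$. The open balls of radius $2^{-j}$ about its points are disjoint and lie in $\mathcal B$. By (11), $V_{2^{-j}}\ge2^{jq}/(1+48\kappa^2)$ on each of them. Lemma 6 shows that there are at most $cj2^{j(d-2q)}$ such balls. The balls with doubled radii cover $X_j$. For $s>d-2q$,

$$\sum_{j\ge k}j\,2^{j(d-2q)}2^{-js}\longrightarrow0\qquad(k\to\infty).$$

Hence $E_p\cap\mathcal D_\kappa$ has zero $s$-dimensional Hausdorff measure. Letting $q\uparrow p$ and taking the union over $\kappa$ proves the dimension bound.

If $A\in\mathcal D\setminus E_1$, then $N_A(\varepsilon)=O(\varepsilon^{-q})$ for some $q<1$. Every run therefore satisfies

$$\sum_i\delta_i\le\sum_{j\ge0}2^{1-j}N_A(2^{-j})<\infty.$$

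It converges, and its limit is a solution by Theorem 1. □

**Corollary 1.** *Fix $B\in\mathcal S$. For almost every $A\in\mathcal S$, all runs converge for all definite matrices of the form $A+tB$, $t\in\mathbb R$.*

*Proof.* The set $E_1+\mathbb RB$ is a Lipschitz image of $E_1\times\mathbb R$, so its dimension is at most $d-1$. □

### 4.3 | Linear convergence for almost every matrix

**Lemma 7.** *For almost every $A\in\mathcal D$, the set $\Sigma$ of solutions is finite, and there is $\gamma>0$ such that*

$$\operatorname{dist}(x,\Sigma)\le\gamma\|r_A(x,w)\|\qquad\text{for all }(x,w)\in G. \tag{12}$$

*Proof.* Let $u$ be a coordinate vector, and put $Tb=ub^T+bu^T$ for $b\in\mathbb R^n$. If $\langle u,x\rangle\neq0$, the linear map $L_xb=(Tb)x$ is invertible. Indeed, $L_xb=0$ gives $\langle b,x\rangle=0$ after pairing with $x$, and then $b=0$. Taking $x=u$, we see that every symmetric matrix is uniquely $A_0+Tb$, with $A_0$ in the $(d-n)$-dimensional space $\mathcal S_u=\{A_0\in\mathcal S:A_0u=0\}$.

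By Lemma 1, the formula $\zeta=e^\lambda(x-w)$ defines a bijection from $G\times\mathbb R$ onto the open set $\{\zeta:P_K\zeta\ne0\}$. It is locally Lipschitz in both directions, with $e^\lambda=\|P_K\zeta\|$. On $\{\zeta:\langle u,P_K\zeta\rangle\neq0\}\times\mathcal S_u$, define the locally Lipschitz map

$$\Psi(\zeta,A_0)=A_0+TL_x^{-1}(\lambda x-w-A_0x).$$

For $A=A_0+Tb$, it satisfies

$$\Psi(\zeta,A_0)-A=TL_x^{-1}(\lambda x-w-Ax). \tag{13}$$

Almost every $A$ satisfies the conclusion of Lemma 2(1) for all $n$ choices of $u$. Fix such an $A\in\mathcal D$. Let $x^*$ be a solution, with $\lambda^*=F(x^*)$ and $w^*=\lambda^*x^*-Ax^*$, and choose $u$ with $\langle u,x^*\rangle\ne0$. The corresponding $\zeta^*$ satisfies $\Psi(\zeta^*,A_0)=A$. Invertibility of the derivative gives $\|\zeta-\zeta^*\|=O(\|\Psi(\zeta,A_0)-A\|)$ near $\zeta^*$. Taking $\lambda=F(x)$ in (13), we obtain

$$\|x-x^*\|=O(\|r_A(x,w)\|)\qquad\text{for }(x,w)\in G\text{ near }(x^*,w^*).$$

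Thus the nonempty compact set $\Sigma$ is discrete, and hence finite. If (12) failed, there would be pairs in $G$ with $\|r_A(x,w)\|/\operatorname{dist}(x,\Sigma)\to0$. Their residuals would tend to zero, so a subsequence would converge to some $(x^*,w^*)$ as above. This contradicts the local estimate. □

**Theorem 3.** *For every nonzero closed convex cone and almost every $A\in\mathcal D$, we have $N_A(\varepsilon)=O(\log(1/\varepsilon))$. Moreover, there is $q\in(0,1)$ such that every run converges to a solution $x^*$ with*

$$\|x_i-x^*\|=O(q^i),\qquad F(x^*)-F(x_i)=O(q^{2i}).$$

*The limit and the constants in these two estimates may depend on the run.*

*Proof.* Let $A\in\mathcal D_\kappa$ be as in Lemma 7. By (4), $\operatorname{dist}(x_{i+1},\Sigma)\le\gamma\kappa\delta_i$. Lemma 5, applied around each point of $\Sigma$ with $t=\gamma\kappa$, bounds $M_A(\varepsilon)$ independently of $\varepsilon$. The first claim follows from (10).

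By Theorem 1, each run converges to some $x^*\in\Sigma$. For large $i$, we then have $\|x_{i+1}-x^*\|\le\gamma\kappa\delta_i$. Put $g_i=F(x^*)-F(x_i)\ge0$. By (2)–(4), there is $\gamma'>0$, independent of the run, such that for large $i$

$$g_{i+1}\le\gamma'\delta_i^2\le\gamma'\kappa(g_i-g_{i+1}).$$

Thus $g_{i+1}\le q^2g_i$ with $q^2=\gamma'\kappa/(1+\gamma'\kappa)$. Summing $\delta_i\le\sqrt{\kappa g_i}$ gives the estimate for the iterates. □

## 5 | SHARPNESS OF THE RESULTS

All cones in this section are proper, that is, closed, convex, pointed, and with nonempty interior.

### 5.1 | A divergent run in dimension four

Spirals are a familiar source of divergence in descent methods; see [18]. Here the objective is a fixed quadratic form, so the spiral is built into the cone.

**Theorem 4.** *For every $n\ge4$, there are a proper cone, a positive definite matrix, a negative definite matrix, and a starting point for which the CPIM and the ICPIM generate the same sequence, whose accumulation set is a circle.*

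*Proof.* First let $n=4$. For $t\ge2$, put

$$\psi(t)=1-\tfrac32t^{-4},\qquad R(t)=\sqrt{\psi(t)-t^{-2}},\qquad u(t)=(R(t)\cos t,\ R(t)\sin t,\ 1/t).$$

Then $\|u\|^2=\psi$, $\|u'(t)\|\to1$, and $u''$ is bounded. Let $t_i=(6i)^{1/6}$, $u_i=u(t_i)$, and $\xi_i=(1,u_i)$, keeping only indices with $t_i\ge2$.

We claim that, for any sequence $\theta_i\to3$, all sufficiently large $i$ and all $j$ satisfy

$$\langle\theta_i(u_i-u_{i-1})-u_i,\ u_j-u_i\rangle\ge0. \tag{14}$$

We may assume $j\ne i$. Write $t=t_i$, $s=t_j$, $D=\|u_j-u_i\|$, and $\delta=t_i-t_{i-1}=(1+o(1))t^{-5}$. Then (14) is equivalent to

$$\psi(s)-\psi(t)-2\theta_i\langle u_i-u_{i-1},u_j-u_i\rangle\le D^2. \tag{15}$$

The following estimates hold as $i\to\infty$, uniformly in $j$.

Suppose $|s-t|\le1$. Then $|s-t|\ge\delta/2$ and $D\ge|s-t|/2$. Taylor's formula gives

$$\psi(s)-\psi(t)=(6+o(1))\delta(s-t),$$

$$2\theta_i\langle u_i-u_{i-1},u_j-u_i\rangle=(6+o(1))\delta(s-t)+O(\delta(s-t)^2).$$

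So the left side of (15) is $o(D^2)$.

Suppose $|s-t|>1$. Then $D\ge|1/s-1/t|\ge1/(t(t+1))$. The difference $\psi(s)-\psi(t)$ is negative for $s<t$, and at most $6t^{-3}(1/t-1/s)$ for $s>t$. So the left side of (15) is at most $6t^{-3}D+O(t^{-5}D)=o(D^2)$. This proves the claim.

For the CPIM, take $A=\operatorname{diag}(1,3,3,3)$ and $\omega_i=a_i\xi_i-A\xi_{i-1}$, with $a_i$ chosen so that $\omega_i\perp\xi_i$. Then $a_i\to2$, and the last three coordinates of $\omega_i$ are

$$(3-a_i)\big[\theta_i(u_i-u_{i-1})-u_i\big],\qquad\theta_i=\frac3{3-a_i}\to3.$$

For the ICPIM, take $A=-\operatorname{diag}(2,1,1,1)$ and $\omega_i=-A\xi_i-b_i\xi_{i-1}$, with $b_i$ chosen so that $\omega_i\perp\xi_i$. Then $b_i\to3/2$, and the last three coordinates of $\omega_i$ are

$$(b_i-1)\big[\theta_i(u_i-u_{i-1})-u_i\big],\qquad\theta_i=\frac{b_i}{b_i-1}\to3.$$

Choose $i_0$ large, and let $K$ be the closed convex cone generated by $\{\xi_j:j\ge i_0\}$. It lies in the Lorentz cone and spans $\mathbb R^4$, so it is proper. In both cases, (14) gives $\langle\omega_i,\xi_j\rangle=\langle\omega_i,\xi_j-\xi_i\rangle\ge0$ for $i>i_0$. Thus $\omega_i\in K^*$.

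It follows that $P_K(A\xi_{i-1})=a_i\xi_i$ in the first case. In the second, $\xi_i/(b_i\|\xi_{i-1}\|)$ solves the subproblem of Algorithm 2 at $\xi_{i-1}/\|\xi_{i-1}\|$. So $(\xi_i/\|\xi_i\|)_{i\ge i_0}$ is a run of both methods. Since $t_i\to\infty$ and $t_{i+1}-t_i\to0$, its accumulation set is $\{(1,\cos t,\sin t,0)/\sqrt2:t\in\mathbb R\}$.

For $n>4$, use $K\times\mathbb R_+^{n-4}$, append a diagonal block $\pm I$ to $A$, and pad the vectors with zeros. □

### 5.2 | Cones attaining the dimension bound

Let $h:[-\frac12,\frac12]\to[0,\frac12]$ be convex and continuously differentiable. Let $K_h\subset\mathbb R^3$ be the proper cone generated by the vectors $(1,t,y)$ with $|t|\le\frac12$ and $h(t)\le y\le1$. Denote the Rayleigh quotient of $A$ at $(1,t,y)$ by $Q_A(t,y)$, and put $\varphi_A(t)=Q_A(t,h(t))$.

**Lemma 8.** *Let $K=K_h$, $A\in\mathcal D_\kappa$, and $L\ge1$. Suppose $\partial_yQ_A(t,h(t))<0$ on a compact interval $J\subset(-\frac12,\frac12)$. There is $c>0$, depending on these data, with the following property. If $0<\varepsilon\le\rho\le c$ and $\varepsilon\le|\varphi_A'|\le L\varepsilon$ on $[t_0-\rho,t_0+\rho]\subseteq J$, then*

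$$N_A(c\varepsilon)\ge c\rho/\varepsilon-1.$$

*Proof.* Use $(t,y)$ as smooth coordinates on the sphere near $C$, and let $\nabla$ be the spherical gradient, so that $\nabla F=2\Pi_xAx$. At a boundary point $(t,h(t))$ with $t\in J$, the admissible vectors $w$ are the nonnegative multiples of $\nabla(y-h(t))$. There,

$$\nabla F=\partial_yQ_A\,\nabla(y-h(t))+\varphi_A'(t)\nabla t.$$

The two gradients on the right are uniformly independent, and $\partial_yQ_A<0$. Hence $\min_w\|r_A(x,w)\|$ lies between two positive constant multiples of $|\varphi_A'(t)|$. At interior points near this arc, $w=0$, the residual is bounded away from zero, and $Q_A(t,y)\le\varphi_A(t)$.

Start the run at the point $x_0$ with coordinates $(t_0,h(t_0))$. For small $\rho$, the preceding observations give constants $c_1,c_2>0$, independent of $t_0,\rho,\varepsilon$, such that $\min_w\|r_A(x_0,w)\|\le c_2\varepsilon$ and

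$$\|r_A(x,w)\|\ge c_1\varepsilon,\qquad F(x)-F(x_0)\le c_2\varepsilon\|x-x_0\| \tag{16}$$

for all $(x,w)\in G$ with $\|x-x_0\|\le c_1\rho$.

Put $S_k=\sum_{i<k}\delta_i$. By (5), $S_1\le2\kappa c_2\varepsilon$. If $k\ge1$ and $S_k\le c_1\rho$, then (3) and (16) give

$$S_k^2\le k\kappa\big(F(x_k)-F(x_0)\big)\le k\kappa c_2\varepsilon S_k.$$

By Lemma 4, $S_{k+1}\le3\kappa^2S_k\le3\kappa^3c_2k\varepsilon$. Induction shows that $S_k\le c_1\rho$ for $1\le k\le c_1\rho/(3\kappa^3c_2\varepsilon)$. For each such $k$, (4) and (16) give $\delta_{k-1}\ge c_1\varepsilon/\kappa$. □

The second construction below is modeled on the Cantor set proof of Jarník's theorem [17, Section 10.3].

**Theorem 5.** *Let $n\ge3$.*

1. *There is a proper cone in $\mathbb R^n$ for which $\dim E_1=d-2$.*
2. *There is a proper cone in $\mathbb R^n$ for which $\dim E_p=d-2p$ for all $0<p\le\frac12$.*

*Both statements hold for the positive definite and the negative definite matrices separately.*

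*Proof.* By Theorem 2, only lower bounds are needed. We first take $n=3$, so that $d=6$.

*Part 1.* Let $h(t)=e^{-1/|t|}$, with $h(0)=0$. This function is convex on $[-\frac12,\frac12]$. Consider the definite matrices with $a_{11}=a_{22}$, $a_{12}=0$, and $a_{13}<0$. For either sign of definiteness, they form a set of dimension four. For these matrices,

$$Q_A(t,y)=a_{11}+y\,\frac{2a_{13}+2a_{23}t+(a_{33}-a_{11})y}{1+t^2+y^2}.$$

Thus $\partial_yQ_A(0,0)<0$. Since $h(t)=t^2h'(t)$ for $t>0$, we also have $\varphi_A'(t)=(2a_{13}+o(1))t^{-2}e^{-1/t}$ as $t\downarrow0$. For small $t_0>0$, Lemma 8 applies with a fixed $L$, with $\rho=t_0^2$, and with $\varepsilon$ a fixed multiple of $t_0^{-2}e^{-1/t_0}$. Since $\rho/\varepsilon=\varepsilon^{-1+o(1)}$, we get $p(A)\ge1$.

*Part 2, the cone.* Define

$$\ell_0=10^{-2},\qquad\eta_j=\ell_{j-1}^{\,j},\qquad\ell_j=e^{-1/\eta_j},\qquad\Lambda_j=\eta_j\ell_j\qquad(j\ge1).$$

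Call the intervals $[k\ell_j-\Lambda_j,k\ell_j]$, $k=1,2,\dots$, the *ramps of level $j$*. They cover a fraction at most $\eta_j$ of any interval $[0,\tau]$, and $\sum_j\eta_j<1/10$. Hence almost every $t$ lies in finitely many ramps.

Attach to each ramp the affine function that rises on it from $1$ to $3$. Let $h''(t)$ be the value attached to the ramp of highest level containing $t$, and let $h''(t)=4$ if there is none. Together with $h(0)=h'(0)=0$, this defines an admissible convex function with Lipschitz derivative.

*Part 2, the matrices.* Define symmetric matrices $A^*$ and $B$ by

$$x^TA^*x=\pm3\|x\|^2+2x_2^2-2x_1x_3,\qquad x^TBx=2x_1x_2,$$

where $x=(x_1,x_2,x_3)$. The matrix $A^*$ is definite of the chosen sign. Consider $A=A_0+sB$, with $A_0$ near $A^*$ in the hyperplane $\{a_{12}=0\}$. For small $t$,

$$\varphi_A'(t)=\varphi_B'(t)\,(s-\beta(t)),\qquad\beta(t)=\Theta(t,h(t),h'(t)), \tag{17}$$

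where

$$\Theta(t,y,v)=-\frac{\partial_tQ_{A_0}+v\,\partial_yQ_{A_0}}{\partial_tQ_B+v\,\partial_yQ_B}.$$

For $A_0=A^*$, we have $\Theta=v-2t+O(t^2+y^2+v^2)$. Differentiation gives

$$\beta'=\alpha\,(h''-\chi)\quad\text{almost everywhere},$$

where $\alpha=\Theta_v$ and $\chi=-(\Theta_t+v\Theta_y)/\Theta_v$ are evaluated at $(t,h(t),h'(t))$. Both are Lipschitz in $t$. At $A_0=A^*$ and $t=0$, they equal $1$ and $2$.

By continuity, we can choose $s_0>0$, an interval $J=[0,\tau]$, and a neighborhood $\mathcal U$ of $A^*$ in the hyperplane so that, for $A_0\in\mathcal U$, $|s|\le s_0$, and $t\in J$, the matrix $A$ is definite of the chosen sign and

$$\partial_yQ_A(t,h(t))<0,\quad|\beta|\le s_0/2,\quad1\le\varphi_B'\le3,\quad\tfrac12\le\alpha\le2,\quad\tfrac32\le\chi\le\tfrac52.$$

Fix $A_0\in\mathcal U$. We have $\beta'\ge3/4$ off the ramps and $\beta'\ge-3$ on them. So $\beta(\tau)>\beta(0)$, and $\beta(J)$ is a nondegenerate interval.

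*Part 2, slow runs.* Put $\varepsilon_j=\ell_j^{1/(1-2p)}$ if $p<\frac12$, and $\varepsilon_j=\ell_j^{\,j}$ if $p=\frac12$. Let $\rho_j=\sqrt{\varepsilon_j\Lambda_j}$. For large $j$,

$$\sum_{k>j}\eta_k\le\varepsilon_j,\qquad\rho_j\le\Lambda_j/4,\qquad\rho_j/\varepsilon_j=\varepsilon_j^{-p+o(1)}.$$

On each ramp of level $j$ contained in $J$, the attached affine function equals $\chi$ at some point $t_0$ of the middle half. On $[t_0-\rho_j,t_0+\rho_j]$, that function differs from $\chi$ by $O(\rho_j/\Lambda_j)$. It equals $h''$ there outside a set of measure at most $\varepsilon_j$. Integrating $\beta'$ and using $\rho_j^2/\Lambda_j=\varepsilon_j$, we obtain

$$|\beta(t)-\beta(t_0)|\le\gamma\varepsilon_j\qquad\text{for }|t-t_0|\le\rho_j,$$

with $\gamma>0$ independent of $j$ and of the ramp.

Call $[\beta(t_0)+2\gamma\varepsilon_j,\ \beta(t_0)+3\gamma\varepsilon_j]$ a *slow interval of level $j$*. If $s$ belongs to it, (17) gives $\gamma\varepsilon_j\le|\varphi_A'|\le12\gamma\varepsilon_j$ on $[t_0-\rho_j,t_0+\rho_j]$. By Lemma 8, $A_0+sB\in E_p$ whenever $s$ lies in slow intervals of infinitely many levels.

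*Part 2, the dimension.* The points $t_0$ of level $j$ are $O(\ell_j)$-dense in $J$. Since $\beta$ is Lipschitz, their images are $O(\ell_j)$-dense in $\beta(J)$. So there is $c'>0$ such that, for large $j$, every subinterval of $\beta(J)$ of length $\gamma\varepsilon_{j-1}$ contains $m_j=\lfloor c'\varepsilon_{j-1}/\ell_j\rfloor$ slow intervals of level $j$, separated by gaps at least $\ell_j$.

Note that $\log\varepsilon_{j-1}=o(|\log\ell_j|)$. By Lemma 2(3), the set $\{s:|s|\le s_0,\ A_0+sB\in E_p\}$ is nonempty and has dimension at least

$$\liminf_{j\to\infty}\frac{\log m_{j-1}}{-\log(m_j\ell_j)}=\lim_{j\to\infty}\frac{\log\ell_{j-1}}{\log\varepsilon_{j-1}}=1-2p.$$

This holds for every $A_0$ in the five-dimensional set $\mathcal U$. Lemma 2(2) gives $\dim E_p\ge6-2p$.

*Higher dimensions.* For $n>3$, take $K=K_h\times\mathbb R_+^{n-3}$ in either part. Each definite $3\times3$ block has a nonempty open set of definite symmetric completions satisfying $a_{k1}<-|a_{k2}|-|a_{k3}|$ for all $k>3$. For these completions, $(Ax)_k\le0$ whenever $k>3$ and $x\in K_h\times\{0\}$. The three-dimensional runs, padded with zeros, therefore satisfy the complementarity conditions that define a run on $K$. Lemma 2(2) adds $d-6$ to the dimensions found above. □

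## 6 | CONCLUSION

On any nonzero closed convex cone, the CPIM and the ICPIM converge from every starting point for all symmetric definite matrices outside a set of Hausdorff codimension at least two. For almost every such matrix they converge linearly. Divergent runs exist precisely when $n\ge4$.

The bound $\dim E_p\le d-2p$ is optimal for $n\ge3$ when $p\le\frac12$ or $p=1$. We have not determined the optimal bound for $\frac12<p<1$. Nor do we claim that the subset of $E_1$ on which a run actually diverges can have dimension $d-2$.
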